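# VALUE TARGET BOUNDING SOLVES STOCHASTIC MDPS IN NEARLY LINEAR TIME PER STITCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that bounding the value target can replace the horizon factor in the cost of solving a stochastic MDP. Given an MDP of size $N$ and $k$ behavior policies, value iteration with a suitable lower bound finds the optimal value in time $\tilde O(kK^*N)$. The stitch number $K^*$ counts how often an optimal trajectory leaves a behavior or switches between behaviors. Otherwise, the horizon $H$ and the accuracy $\varepsilon$ enter only through logarithms. The main step is a general theorem: a policy's Bellman equation, with each target passed through a 1-Lipschitz function such as a lower or upper bound, can be solved with $O(\log H\cdot\log(H/\varepsilon))$ policy evaluations. This gives nearly linear time algorithms for optimal stopping and stopping games on arbitrary Markov chains, and for linear complementarity with nonsymmetric M-matrices. To my knowledge, nearly linear time was previously known only for symmetric systems, and even there the best bound on the number of linear solves was $\tilde O(n^{1/3})$ for $n$ states.

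## 1 INTRODUCTION

Value iteration moves reward information by one step per sweep. On a model of size $N$ with discount $\gamma$, it takes time $\tilde O(NH)$, where $H=1/(1-\gamma)$. This can remain so even when we already have a policy that is wrong only once per episode.

*Faster Reinforcement Learning with Value Target Lower Bounding* (cited as VTLB) proposes to use such experience by replacing the Bellman target $\mathcal Bv$ with $\max(\mathcal Bv,f)$, where $f$ is built from returns. It proves that a valid lower bound $f$ preserves the convergence rate $\gamma$. It leaves open how much faster learning can become, whether planning can supply tighter bounds, and what upper bounds are good for. Stochastic environments are the main obstacle. Sampled returns are invalid bounds there, and expected returns can give no speedup at all (Section 4.3).

A fixed policy can be evaluated in nearly linear time at any horizon, because evaluation is a linear system. This suggests looking ahead along a behavior policy while bounding the target at every step. However, the bounds make the system nonlinear. Even with a lower bound alone, it becomes an optimal stopping problem, on which policy iteration can need $\Omega(H)$ evaluations.

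---

**Algorithm 1** Value iteration with a bounded lookahead as the lower bound

**Input:** MDP, behaviors $\mu_1,\dots,\mu_k$, integer $K\ge1$, accuracy $\varepsilon$

1. Set $v\leftarrow0$ and $\Delta\leftarrow H$.
2. While $\Delta>\varepsilon$:
   - Set $c\leftarrow\Delta/(4K)$.
   - Repeat $8K$ times:
     - For each $i$, use Algorithm 2 to find $\hat e_i$ within $c/4$ of the solution of Equation 6.
     - Set $v\leftarrow\max(\mathcal Bv,\ v+\max_i\hat e_i-c/4)$.
   - Set $\Delta\leftarrow\Delta/2$.
3. Return $v$.

---

This paper proves that the nonlinearity costs only logarithmic factors. It then proves that Algorithm 1 reaches the value of every policy that can be stitched from about $K$ pieces of the behaviors.

## 2 THEORETICAL RESULTS FOR THE TABULAR CASE

### 2.1 BACKGROUND

The MDP has $n$ states, expected rewards $r(s,a)\in[0,1]$, discount $\gamma\in[0,1)$, and $N$ nonzero transition probabilities. Write $p_{s,a}v=\sum_{s'}p(s'|s,a)v(s')$. The Bellman operator is

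$$\mathcal Bv(s)=\max_a\,[r(s,a)+\gamma p_{s,a}v],$$

and its fixed point is $v^*$. Throughout,

$$H=\frac1{1-\gamma},\qquad L=1+\ln(4H)>2.$$

The norm $\|\cdot\|$ is the maximum norm for vectors and the largest absolute row sum for matrices. Products, maxima and inequalities of vectors are taken coordinatewise. The function $\mathrm{clip}_{[a,b]}$ is projection onto $[a,b]$.

Time counts real arithmetic operations, including $\exp$ and $\ln$. The notation $\tilde O$ hides polylogarithmic factors in the input size, the magnitudes of the inputs, $H$ and $1/\varepsilon$.

### 2.2 BOUNDED TARGETS COST FEW EVALUATIONS

**Definition 2.1.** A *bounded Bellman equation* is

$$v=\phi(r+Wv), \tag{1}$$

where $r\in\mathbb R^n$, $\|W\|\le\gamma$, and $\phi(x)(s)=\phi_s(x(s))$. Each $\phi_s$ is 1-Lipschitz, with values in a known interval of length $R$.

An *evaluation* takes vectors $b\in\mathbb R^n$ and $\lambda\in[-1,1]^n$ and solves the linear system

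$$q=r+W(b+\lambda q). \tag{2}$$

Both equations have unique solutions, by contraction. In the main case, $W=\gamma P$ for the transition matrix $P$ of a policy, and $\lambda\ge0$. Equation 2 then evaluates that policy with an extra reward $b$ and a continuation probability $\lambda$ at each state.

**Theorem 2.2.** *For $0<\varepsilon\le R$, Algorithm 2 solves any bounded Bellman equation to error $\varepsilon$ using at most*

$$1+\left\lceil 5L\ln\frac{2R(L+1)}{\varepsilon}\right\rceil$$

*evaluations. Each evaluation may have an arbitrary error of norm at most $\varepsilon/(10(L+1))$.*

The count does not depend on the number of states. The functions $\phi_s$ need not be convex or monotone, and $W$ need not be symmetric or nonnegative.

**Corollary 2.3.** *Suppose the $\phi_s$ are piecewise linear, and $N\ge n$ bounds both their total number of pieces and the number of nonzero entries of $W$. Then Equation 1 can be solved to error $\varepsilon$ in expected time $\tilde O(N)$.*

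Taking $\phi_s=\mathrm{clip}_{[\ell(s),u(s)]}$ gives discounted zero-sum stopping games on an arbitrary Markov chain. Taking $u$ large enough gives optimal stopping.

**Corollary 2.4.** *Let $A$ have at most $N\ge n$ nonzero entries, and let its entrywise absolute value $|A|$ have spectral radius below 1. Given $\chi\ge\|(I-|A|)^{-1}\|$ and $\varepsilon\in(0,1]$, the equation $x=\max(0,b+Ax)$ can be solved to error $\varepsilon\|b\|$ with $O(\log(2\chi)\log(2\chi/\varepsilon))$ linear solves. The expected time is $N\,\mathrm{polylog}(N\chi/\varepsilon)$.*

For $A\ge0$, this is the linear complementarity problem for the M-matrix $I-A$.

### 2.3 CONVERGENCE IN GENERAL MDPS

Let $\mu_1,\dots,\mu_k$ be stationary behavior policies, possibly randomized, with transition matrices $P_1,\dots,P_k$. Let $d_i(s,a)\in[0,1]$ be the total variation distance between $p(\cdot|s,a)$ and $P_i(s,\cdot)$.

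**Definition 2.5.** For a deterministic stationary policy $\pi$, let $\kappa$ be the unique solution of

$$\kappa(s,i)=\min_j\Big\{\mathbf 1[j\ne i]+d_j(s,\pi(s))+\gamma\,p_{s,\pi(s)}\kappa(\cdot,j)\Big\}. \tag{3}$$

The *stitch number* of $\pi$ is $K^\pi=1+\max_{s,i}\kappa(s,i)$. The smallest stitch number of an optimal policy is $K^*$.

In words, we watch $\pi$ and label each step with a behavior. We pay 1 for changing the label, and we pay the distance between that behavior's transition and the actual one. Then $\kappa$ is the least expected discounted payment.

Always $K^\pi\le1+H$. With one deterministic behavior, $K^\pi-1$ is at most the expected discounted number of disagreements along a trajectory of $\pi$, from the worst starting state.

**Theorem 2.6.** *For any MDP, behaviors, integer $K\ge1$ and $\varepsilon\in(0,1]$, Algorithm 1 maintains $v\le v^*$. Its output satisfies*

$$v\ge v^\pi-\varepsilon\qquad\text{for every }\pi\text{ with }K^\pi\le K.$$

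*It makes $8K\lceil\log_2(H/\varepsilon)\rceil$ updates, each using $O(kL\log L)$ evaluations. Its expected time is $\tilde O(kKN)$.*

**Corollary 2.7.** *Without knowing $K^*$, one can compute $v^*$ to error $\varepsilon$, and an $\varepsilon$-optimal policy, in expected time $\tilde O(kK^*N)$.*

The proofs are in Appendix A.1. Three remarks describe their scope.

First, no mixing, coverage, action gap or reversibility is assumed. A behavior may be wrong in many states and have value zero. Only its mistakes along the trajectories of the comparison policy count.

Second, when $K^*$ is of order $H$, the bound does not improve on value iteration. I do not prove nearly linear time for all MDPs.

Third, some power of $K$ appears necessary in the number of sequential evaluations. Evaluations can be done by repeated matrix squaring, so Algorithm 1 has parallel depth $\tilde O(K)$. Goldwasser et al. (2015) prove that every language in P has a public-coin interactive proof with a log-space, polynomial-time verifier. The verifier's configurations form an acyclic MDP of polynomial size, with optimal acceptance probability either 1 or at most $1/2$. Depth $\tilde O(K^{o(1)})$ would therefore give all of P parallel algorithms of subpolynomial depth. This argument concerns depth only.

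## 3 EXAMPLE LOWER BOUND FUNCTIONS

In this section the current estimate satisfies $0\le v\le v^*$.

### 3.1 Following one behavior

VTLB bounds the target by a return that bootstraps from $v$ after a fixed number of steps. In a stochastic environment, the best moment to bootstrap depends on the states reached. Optimizing over stopping times $T$ gives

$$f(s)=\sup_{T\ge0}\ \mathbb E^\mu_s\big[r_1+\dots+\gamma^{T-1}r_T+\gamma^Tv(s_T)\big]. \tag{4}$$

This is at most $v^*$, and it dominates every expected fixed-length or episodic return of $\mu$. It solves the optimal stopping equation $f=\max(v,r^\mu+\gamma P^\mu f)$, which is Equation 1 with $\phi_s=\mathrm{clip}_{[v(s),H]}$. By Corollary 2.3, this bound costs the same as one Bellman sweep, up to logarithms.

### 3.2 In general

Equation 4 can only follow the behavior or stop. The next bound also passes through steps where the best action is merely similar to the behavior. For a cap $c>0$, define the penalized Bellman error

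$$\delta_i(s)=\max_a\,\big[r(s,a)+\gamma p_{s,a}v-v(s)-c\,d_i(s,a)\big]. \tag{5}$$

Accumulate it along behavior $i$, bounding from both sides at every step:

$$e_i=\mathrm{clip}_{[0,c]}(\delta_i+\gamma P_ie_i),\qquad f=v+\max_ie_i. \tag{6}$$

The upper bound makes the lookahead safe. Since $0\le e_i\le c$,

$$|p_{s,a}e_i-P_ie_i(s)|\le c\,d_i(s,a). \tag{7}$$

The penalty in Equation 5 therefore covers the error of propagating $e_i$ along the behavior's transitions.

## 4 INTEGRATION INTO RL ALGORITHMS

### 4.1 BACKGROUND

The maximum over sampled bootstrapped returns in VTLB obeys the recursion

$$G_t=r_{t+1}+\gamma\max\big(v(s_{t+1}),G_{t+1}\big).$$

The right side is convex in the random variable $G_{t+1}$. Lucky outcomes are kept and unlucky ones are discarded, which causes the overestimation noted in that paper.

### 4.2 BOUNDING THROUGH TANGENT LINES

Let $Z$ be a standard logistic random variable. For a temperature $\tau>0$, define coordinatewise

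$$\phi_\tau(x)=\mathbb E\,\phi(x+\tau Z).$$

This turns $\max(0,x)$ into $\tau\ln(1+e^{x/\tau})$. Algorithm 2 replaces $\phi$ by the tangent of $\phi_\tau$ at the current estimate, and slowly lowers $\tau$.

---

**Algorithm 2** Solving a bounded Bellman equation

**Input:** Equation 1, the vector $m$ of midpoints of the range intervals, accuracy $\varepsilon$

1. Set $\tau\leftarrow2R$. Set $q\leftarrow r+Wm$, to error $\tau/10$.
2. While $\tau>\varepsilon/(L+1)$:
   - Set $\lambda\leftarrow\phi_\tau'(q)$.
   - Replace $q$, to error $\tau/10$, by the solution $q^+$ of $q^+=r+W[\phi_\tau(q)+\lambda(q^+-q)]$.
   - Set $\tau\leftarrow(1-\frac1{5L})\tau$.
3. Return $\phi(q)$.

---

For the bound of Section 3.1, $q^+(s_t)$ is the mean of the return

$$G_t=r_{t+1}+\gamma\Big[\phi_\tau(q)(s_{t+1})+\lambda(s_{t+1})\big(G_{t+1}-q(s_{t+1})\big)\Big]$$

along trajectories of $\mu$. This is a $\lambda$-return with a state-dependent trace. It is affine in $G_{t+1}$, so sampling it introduces no bias, and it needs no importance weights. By Theorem 2.2, fitting these means to uniform error $\eta$ gives a final error of $10(L+1)\eta$. The amplification of fitting error is logarithmic in the horizon.

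### 4.3 ILLUSTRATIVE EXAMPLES

Both examples have one behavior and $K^*\le2$, so Algorithm 1 needs polylogarithmically many evaluations. Episodes end in an absorbing state with zero reward.

*Expected returns can give no speedup.* State $x$ moves to $y$ with probability $p=1/H$ and otherwise stays, with no reward. At $y$, the behavior ends the episode with reward 0, while another action ends it with reward 1. Then $v^*(x)=\gamma/(1+\gamma)$. The behavior's expected $j$-step return from $x$ is

$$\gamma^j(1-p)^{j-1}\,[(1-p)v(x)+p\,v(y)].$$

This is largest at $j=1$. Lower bounding by all these returns raises $v(x)$ by at most $1/H$ per sweep.

*Policy iteration can be slow.* Take a chain of $\lfloor H/2\rfloor$ states. Moving forward pays 0, and moving past the last state ends the episode. Stopping pays 1 at the last state and $1/4$ elsewhere. The behavior always moves forward. Starting from it, policy iteration first switches to stopping everywhere, then corrects one state per evaluation. The first state remains at least $1/4$ below its optimal value for $\Omega(H)$ evaluations.

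## 5 RELATED WORKS

Lower bounding the target comes from VTLB and the works it cites. Highway RL (Wang et al., 2024) maximizes expected returns over behaviors and fixed lookahead depths. Abraham et al. (2026) penalize violations of sampled multi-step inequalities. Bertsekas & Yu (2012) replace policy evaluation by an optimal stopping problem, which is the closest precedent for Section 3.1. These works do not solve the stopping problem in nearly linear time.

Q($\lambda$) (Harutyunyan et al., 2016) and operator splitting value iteration (Rakhsha et al., 2022) also propagate Bellman errors through a different transition matrix. With unlimited lookahead, their guarantees need a mismatch of order $1/H$. Equation 6 allows any mismatch. Total variation penalties are familiar from model-based RL (Yu et al., 2020), where the coefficient scales with the range of the value function. Here it is only the cap $c$.

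For general MDPs with $M$ state-action pairs, published running times include $\tilde O(N+MH^2)$ (Jin et al., 2024) and $\tilde O(Mn+n^{2.5})$ (van den Brand et al., 2021). Graur et al. (2026) reduce exact solution to approximate solution and policy evaluation. These bounds are superlinear on sparse models with polynomially long horizons, even when $K^*\le2$.

For M-matrix complementarity, the method of Chandrasekaran (1970) uses up to $n$ linear solves. Vladu (2025) reduces the interior point iteration count from $\tilde O(\sqrt n)$ to $\tilde O(n^{1/3})$ for symmetric M-matrices. Chen, Peng & Wang (2021) reach nearly linear time for undirected Laplacians by recursive graph preconditioning. Corollary 2.4 removes symmetry and makes the number of solves polylogarithmic. Goldberg & Chen (2018) give a horizon-independent expansion for optimal stopping, which uses $O(1/\varepsilon)$ nested conditional expectations over histories.

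Smoothing with Newton continuation is classical (Chen & Mangasarian, 1996; Burke & Xu, 1998). Related tools include exponential stability of logistic derivatives (Bach, 2010), local quadratic convergence of soft policy iteration (Cen et al., 2022), and entropy-regularized stopping (Dong, 2024). The contribution here is the analysis in Lemma A.2. It charges both the curvature and the smoothing bias at a state to the probability that the trace ends there. A trace ends only once, so neither error accumulates over the horizon.

## 6 CONCLUSIONS

Bounding a policy's value targets costs only polylogarithmically many policy evaluations, in any finite stochastic environment. Used as a lower bound in value iteration, a bounded lookahead replaces the horizon factor by the stitch number. The upper bound is what permits this lookahead to follow an imperfect behavior.

### 6.1 FUTURE WORK

Nearly linear time for all MDPs is not settled here. The error guarantee is in the maximum norm, and a version for average regression error would be closer to deep RL. The algorithms have not been tested experimentally.

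## REFERENCES

- VTLB. *Faster reinforcement learning with value target lower bounding.* Manuscript.
- Abraham, Shi & Finn (2026). Long-horizon Q-learning: accurate value learning via n-step inequalities. arXiv:2605.05812.
- Ahmadinejad, Jambulapati, Saberi & Sidford (2019). Perron–Frobenius theory in nearly linear time. SODA.
- Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
- Bertsekas & Yu (2012). Q-learning and enhanced policy iteration in discounted dynamic programming. *Math. Oper. Res.*
- van den Brand et al. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC.
- Burke & Xu (1998). The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. *Math. Oper. Res.*
- Cen, Cheng, Chen, Wei & Chi (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Oper. Res.*
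- Chandrasekaran (1970). A special case of the complementary pivot problem. *Opsearch.*
- Chen & Mangasarian (1996). A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.*
- Chen, Peng & Wang (2021). 2-norm flow diffusion in near-linear time. FOCS.
- Cohen et al. (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS.
- Dong (2024). Randomized optimal stopping problem in continuous time and reinforcement learning algorithm. *SIAM J. Control Optim.*
- Goldberg & Chen (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
- Goldwasser, Kalai & Rothblum (2015). Delegating computation: interactive proofs for muggles. *J. ACM.*
- Graur, Sidford & Tu (2026). Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110.
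- Harutyunyan, Bellemare, Stepleton & Munos (2016). Q($\lambda$) with off-policy corrections. ALT.
- Jin, Karmarkar, Sidford & Wang (2024). Truncated variance reduced value iteration. NeurIPS.
- Rakhsha, Wang, Ghavamzadeh & Farahmand (2022). Operator splitting value iteration. NeurIPS.
- Vladu (2025). Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. STOC.
- Wang et al. (2024). Highway reinforcement learning. arXiv:2405.18289.
- Yu et al. (2020). MOPO: model-based offline policy optimization. NeurIPS.

# A APPENDIX

## A.1 PROOFS

### A.1.1 Theorem 2.2

Two lemmas come first.

**Lemma A.1.** *Let $\|W\|\le\gamma$ and $\lambda\in[-1,1]^n$. If $x=W(\lambda x+b)$ and $|b|\le C(1-\gamma|\lambda|)$, then $\|x\|\le C$.*

*Proof.* Put $y=\lambda x+b$, so that $x=Wy$ and $\|x\|\le\gamma\|y\|$. At a state $s$ maximizing $|y|$,

$$\|y\|\le\gamma|\lambda(s)|\,\|y\|+C(1-\gamma|\lambda(s)|).$$

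Since $\gamma|\lambda(s)|<1$, this gives $\|y\|\le C$. $\square$

**Lemma A.2.** *Let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz. Fix $x\in\mathbb R$ and $\tau>0$, and let $\lambda=\phi_\tau'(x)$. Then for all real $t$,*

$$|\phi_\tau(x+\tau t)-\phi_\tau(x)-\lambda\tau t|\le\tau\,(e^{|t|}-1-|t|)\,(1-\gamma|\lambda|), \tag{8}$$

$$|\partial_\tau\phi_\tau(x)|\le L\,(1-\gamma|\lambda|). \tag{9}$$

*Proof.* The logistic density is $g(z)=1/(4\cosh^2(z/2))$. It satisfies

$$|(\ln g)'|\le1,\qquad \mathbb EZ=0,\qquad \Pr(|Z|>z)\le2e^{-z}.$$

The function $\phi_\tau(x)$ is smooth in $(x,\tau)$ for $\tau>0$. The derivative $\phi'$ exists almost everywhere, and dominated convergence gives

$$\phi_\tau'(x)=\mathbb E\,\phi'(x+\tau Z),\qquad\partial_\tau\phi_\tau(x)=\mathbb E[Z\phi'(x+\tau Z)].$$

Replacing $\phi$ by $-\phi$ changes neither claim, so assume $\lambda\ge0$.

For Equation 8, define

$$\beta(y)=1-\phi_\tau'(y)=\int(1-\phi'(w))\,g\Big(\frac{w-y}{\tau}\Big)\frac{dw}{\tau}.$$

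The integrand is nonnegative. Shifting $y$ by $\tau u$ multiplies it by a factor between $e^{-|u|}$ and $e^{|u|}$. Hence

$$|\beta(x+\tau u)-\beta(x)|\le(e^{|u|}-1)\beta(x).$$

The left side of Equation 8 equals $\tau\,\big|\int_0^t(\beta(x)-\beta(x+\tau u))\,du\big|$. Integrating and using $\beta(x)=1-\lambda\le1-\gamma\lambda$ proves the claim.

For Equation 9, let $Y=1-\phi'(x+\tau Z)$. Then $0\le Y\le2$ and $\mathbb EY=1-\lambda$. With $a=\ln(4H)$,

$$\begin{aligned}
|\partial_\tau\phi_\tau(x)|=|\mathbb E[ZY]|
&\le a\,\mathbb EY+2\,\mathbb E(|Z|-a)_+\\
&\le a(1-\lambda)+4e^{-a}\\
&=a(1-\lambda)+(1-\gamma).
\end{aligned}$$

Both $1-\lambda$ and $1-\gamma$ are at most $1-\gamma\lambda$, and $a+1=L$. $\square$

*Proof of Theorem 2.2.* For $\tau\ge0$, let $q_\tau$ be the fixed point of the contraction $q\mapsto r+W\phi_\tau(q)$, with $\phi_0=\phi$. The solution of Equation 1 is $\phi(q_0)$.

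First, the fixed point moves slowly with the temperature. Every matrix $I-W\,\mathrm{diag}(\lambda)$ with $|\lambda|\le1$ is invertible. By the implicit function theorem, $q_\tau$ is differentiable for $\tau>0$, with

$$\dot q_\tau=W\big[\phi_\tau'(q_\tau)\,\dot q_\tau+(\partial_\tau\phi_\tau)(q_\tau)\big].$$

Equation 9 and Lemma A.1 give $\|\dot q_\tau\|\le L$. Also $|\phi_\tau-\phi|\le\tau\,\mathbb E|Z|$, so $\|q_\tau-q_0\|\le H\tau\,\mathbb E|Z|$, which tends to zero with $\tau$. Therefore

$$\|q_\tau-q_\sigma\|\le L|\tau-\sigma|\qquad\text{for all }\tau,\sigma\ge0. \tag{10}$$

Second, one evaluation reduces the error. Suppose $\|q-q_\tau\|\le\tau/2$. Let $\lambda=\phi_\tau'(q)$, and let $q^+$ be the exact solution in Algorithm 2. Subtracting its equation from that of $q_\tau$ gives

$$q_\tau-q^+=W[\lambda(q_\tau-q^+)+b],\qquad b=\phi_\tau(q_\tau)-\phi_\tau(q)-\lambda(q_\tau-q).$$

Since $e^{1/2}-3/2<0.15$, Equation 8 gives $|b|\le0.15\,\tau(1-\gamma|\lambda|)$. By Lemma A.1,

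$$\|q^+-q_\tau\|\le0.15\,\tau. \tag{11}$$

Third, the inequality $\|q-q_\tau\|\le\tau/2$ holds at every test of the loop condition. Initially $\tau=2R$. The values of $\phi_\tau$ lie within $R/2$ of $m$, so the initial error is at most $\tau/4+\tau/10$.

After one pass, the new temperature $\tau'$ is at least $0.9\tau$, because $L>2$. Equation 11, the evaluation error and Equation 10 give

$$\|q-q_{\tau'}\|\le0.15\tau+0.1\tau+0.2\tau=0.45\tau\le\tau'/2.$$

At termination, therefore,

$$\|\phi(q)-\phi(q_0)\|\le\|q-q_0\|\le(L+\tfrac12)\tau\le\varepsilon.$$

Each pass multiplies $\tau$ by at most $e^{-1/(5L)}$, which gives the stated count. The initialization is one more evaluation, with $\lambda=0$. Every evaluation takes place at $\tau>\varepsilon/(L+1)$, so the stated tolerance suffices. $\square$

### A.1.2 Corollaries 2.3 and 2.4

The running times use one published result.

**Fact A.3** (Ahmadinejad et al., 2019, building on Cohen et al., 2018). *Let $A\ge0$ have spectral radius below 1 and at most $N\ge n$ nonzero entries. Given $\chi\ge\|(I-A)^{-1}\|$, a vector $b$ and $\xi\in(0,1)$, a randomized algorithm finds, with high probability, an $x$ satisfying $\|b-(I-A)x\|\le\xi\|b\|$. Its time is $N\,\mathrm{polylog}(n\chi/\xi)$.*

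Converting the original statement to the maximum norm changes only polynomial factors of $n$ inside logarithms. The residual can be checked, so repetition gives an always correct algorithm with the same expected time.

*Proof of Corollary 2.3.* A bounded piecewise linear function is a constant plus a linear combination of hinges $(x-t)_+$. Smoothing turns each hinge into $\tau\ln(1+e^{(x-t)/\tau})$. Thus $\phi_\tau(q)$ and $\phi_\tau'(q)$ take time $O(N)$ to compute.

Each evaluation has the form $(I-A)x=b$ with $\|A\|\le\gamma$. By the invariant in the preceding proof, $\|b\|=O(\|r\|+\|m\|+R)$. Split $A=A_+-A_-$ into positive and negative parts, and form

$$\bar A=\begin{pmatrix}A_+&A_-\\A_-&A_+\end{pmatrix}\ge0.$$

Then $\|(I-\bar A)^{-1}\|\le H$, and the system $(I-\bar A)\bar x=(b,-b)$ has solution $(x,-x)$. Fact A.3 gives error at most $H\xi\|b\|$. Making this at most $\tau/10$ costs time $\tilde O(N)$. Theorem 2.2 bounds the number of systems. $\square$

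*Proof of Corollary 2.4.* Assume $b\ne0$, since otherwise $x=0$. Use Fact A.3 once to find $h$ with $\frac12\le(I-|A|)h\le\frac32$. Since $(I-|A|)^{-1}\ge I$ entrywise, we have $\frac12\le h\le\frac32\chi$.

Put $D=\mathrm{diag}(h)$, $W=D^{-1}AD$ and $y=D^{-1}x$. The equation becomes

$$y=\max(0,D^{-1}b+Wy),\qquad \|W\|\le1-\frac1{3\chi}.$$

It has a unique solution, and $\|y\|\le3\chi\|D^{-1}b\|\le6\chi\|b\|$. Clipping at this level leaves the solution unchanged. Apply Theorem 2.2 and Corollary 2.3 with $H=3\chi$, $R=6\chi\|b\|$ and accuracy $\varepsilon\|b\|/(2\chi)$. $\square$

### A.1.3 Theorem 2.6 and Corollary 2.7

Fix $v$ and $c>0$. Let $e_i$ and $f$ solve Equation 6 exactly, and write $u_i=v+e_i$. The first lemma shows that $f$ is a valid lower bound.

**Lemma A.4.** *If $v\le v^*$, then $f\le v^*$.*

*Proof.* Fix $i$, and suppose that $\rho=\max_s(u_i(s)-v^*(s))$ is positive. At a maximizing state $s$, we must have $e_i(s)>0$. Hence $e_i(s)\le\delta_i(s)+\gamma P_ie_i(s)$.

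Let $a$ attain the maximum in Equation 5. By Equation 7,

$$\begin{aligned}
u_i(s)&\le r(s,a)+\gamma p_{s,a}v-c\,d_i(s,a)+\gamma P_ie_i(s)\\
&\le r(s,a)+\gamma p_{s,a}u_i\\
&\le v^*(s)+\gamma\rho.
\end{aligned}$$

This gives $\rho\le\gamma\rho$, a contradiction. $\square$

Next, fix a policy $\pi$, with $\kappa$ as in Equation 3. Define its penalized value and the gap to it:

$$w(s,i)=v^\pi(s)-2c\,\kappa(s,i),\qquad\mathrm{gap}(v)=\max_{s,i}\,[w(s,i)-v(s)].$$

**Lemma A.5.** $\mathrm{gap}(f)\le\max(0,\ \mathrm{gap}(v)-c)$.

*Proof.* Let $\rho=\max_{s,i}[w(s,i)-u_i(s)]$, attained at $(s,i)$. Since $f\ge u_j$ for all $j$, we have $\mathrm{gap}(f)\le\rho$. We may assume $\rho>0$. Write $a=\pi(s)$.

First, the minimum in Equation 3 at $(s,i)$ is attained at $j=i$. If it were attained at some $j\ne i$, then

$$\kappa(s,j)\le d_j(s,a)+\gamma p_{s,a}\kappa(\cdot,j)=\kappa(s,i)-1.$$

So $w(s,j)\ge w(s,i)+2c$, while $u_j(s)\le u_i(s)+c$. This contradicts the maximality of $(s,i)$. Consequently,

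$$w(s,i)=r(s,a)-2c\,d_i(s,a)+\gamma p_{s,a}w(\cdot,i). \tag{12}$$

Second, $e_i(s)=c$. Otherwise the upper bound in Equation 6 is inactive, so $e_i(s)\ge\delta_i(s)+\gamma P_ie_i(s)$. Equations 5 and 7 then give

$$u_i(s)\ge r(s,a)-2c\,d_i(s,a)+\gamma p_{s,a}u_i.$$

Subtracting this from Equation 12 gives $\rho\le\gamma\rho$, a contradiction.

Therefore $\rho=w(s,i)-v(s)-c\le\mathrm{gap}(v)-c$. $\square$

*Proof of Theorem 2.6.* The computed bound $\hat f=v+\max_i\hat e_i-c/4$ satisfies $f-c/2\le\hat f\le f$. Let $v^+=\max(\mathcal Bv,\hat f)$. If $0\le v\le v^*$, then Lemma A.4 and monotonicity of $\mathcal B$ give $0\le v^+\le v^*$. Lemma A.5 gives

$$\mathrm{gap}(v^+)\le\max(c/2,\ \mathrm{gap}(v)-c/2). \tag{13}$$

Fix $\pi$ with $K^\pi\le K$. We show by induction that $v\ge v^\pi-\Delta$ at every test of the outer loop. This holds initially, because $v^\pi\le H$.

At the start of a pass, $w(\cdot,i)\le v^\pi$ implies $\mathrm{gap}(v)\le\Delta=4Kc$. After $8K$ updates, Equation 13 gives $\mathrm{gap}(v)\le c/2$. Since $\kappa\le K-1$,

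$$v\ge v^\pi-2c(K-1)-c/2\ge v^\pi-2cK=v^\pi-\Delta/2.$$

This completes the induction. The algorithm does not depend on $\pi$, so the conclusion holds for all such policies at once.

Equation 6 is a bounded Bellman equation with $R=c$, solved to accuracy $c/4$. It takes $O(L\log L)$ evaluations by Theorem 2.2, and expected time $\tilde O(N)$ by Corollary 2.3. The distances

$$d_i(s,a)=1-\sum_{s'}\min\big(p(s'|s,a),P_i(s,s')\big)$$

take time $O(kN)$ to compute, as do the vectors $\delta_i$ in each update. There are $\lceil\log_2(H/\varepsilon)\rceil$ passes of $8K$ updates, which gives the stated totals. $\square$

*Proof of Corollary 2.7.* Run Algorithm 1 with accuracy $\varepsilon/H$ for $K=1,2,4,\dots$. Stop when the output satisfies $\mathcal Bv-v\le\varepsilon/H$.

This test implies $\mathcal B(v+\varepsilon)\le v+\varepsilon$, and hence $v\le v^*\le v+\varepsilon$. It passes as soon as $K\ge K^*$, because then $\mathcal Bv-v\le v^*-v\le\varepsilon/H$. The costs of the runs sum to $\tilde O(kK^*N)$.

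For the policy, compute $v$ to error $\varepsilon/H$ and let $\pi$ be greedy for $v$. Since $v\le v^*$,

$$r^\pi+\gamma P^\pi v^*\ge\mathcal Bv\ge v^*-\varepsilon/H.$$

Summing this inequality along trajectories of $\pi$ gives $v^\pi\ge v^*-\varepsilon$. $\square$
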